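\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{Non-monotone mean-field games on networks and Wardrop equilibrium for travel times of elasticity below one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study time-dependent, first-order mean-field games (MFG) on networks in which agents with different destinations congest the same edges.
First, we calibrate an explicit Hamiltonian to any increasing travel time $c(j)$. It is monotone for one population. In contrast, for two populations coupled through their total density, no such calibration is monotone.
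Next, we assume that $c(0)>0$, that $jc'(j)<c(j)$, and that $c$ grows linearly at infinity, as affine travel times do. We prove that the non-monotone game has an equilibrium for any number of destinations, provided the entry currents are bounded and eventually of bounded variation. The coupling is local, and there is neither diffusion nor a smallness condition.
Finally, under the same assumptions on $c$, if the entry currents are eventually constant, every equilibrium converges to the Wardrop equilibrium. The mean error in the travel times is $O(t^{-1/2})$.
\end{abstract}

\section{Introduction}

The standard description of traffic on a network is the equilibrium of Wardrop \cite{W,BMW}. The time needed to cross an edge is a function of its current, and agents use only the fastest routes to their destinations. This model is static. Its use presupposes that rational agents who face a steady demand settle into such a state. For fluid queues with one origin and one destination, convergence to a steady state was proved in \cite{CCO,OSV}.

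Mean-field games (MFG) \cite{LL,HMC} give a finer description, in which agents choose their route and their speed in response to the density. Stationary first-order MFGs on networks were related to Wardrop equilibria in \cite{GMS}, and the correspondence was made precise by Al Saleh, Bakaryan, Gomes, and Ribeiro \cite{ABGR}. These authors also showed how to calibrate a MFG to a measured travel time. Because their procedure produced non-monotone couplings, they suggested that traffic may require non-monotone games. They proposed the dynamic setting as a next step and pointed out that instability might occur there. This leads to the following problem.

\begin{problem}\label{prob}
Given a Wardrop model, find a time-dependent MFG with the same stationary costs and travel times. Determine whether this game has equilibria and whether they approach the Wardrop equilibrium.
\end{problem}

For first-order MFGs with local couplings, the existence theory rests on convexity or on monotonicity; see \cite{CG} and the recent work \cite{GU}. Games with congestion and diffusion were treated in \cite{AP,DMS}. Without diffusion or monotonicity, equilibria can be obtained by a fixed-point argument when the coupling is regularizing. This was done on networks in \cite{AMMT}, and for exit problems with one or several populations in \cite{MS,SM}. Crowd models with two populations were studied numerically in \cite{LW,AL}. Long-time results usually require monotonicity \cite{CLLP}, or enough diffusion to compensate for a mild failure of it \cite{CP}. None of these results applies to deterministic agents with several destinations and local congestion.

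In this paper, we solve Problem \ref{prob} for any number of destinations when the travel times satisfy Assumption \ref{A}. Its main requirement is that the elasticity $jc'(j)/c(j)$ be less than one. We describe the static model in Section \ref{sec:W}. In Section \ref{sec:cal}, we calibrate it with the Lagrangian
\begin{equation}\label{L}
L(v,m)=\tfrac12+\tfrac12A(m)v^2,\qquad\text{where}\quad A\big(jc(j)\big)=c(j)^2 .
\end{equation}
This is the classical passage from length to energy; the corresponding squared eikonal equation appears in pedestrian models \cite{H,BDMW}. For one population, \eqref{L} satisfies Lions' monotonicity condition for every increasing $c$ (Proposition \ref{one}). For two populations coupled through their total density, monotonicity is incompatible with increasing travel times (Proposition \ref{two}). Thus, non-monotone games are indeed needed, and the reason is the presence of several destinations. We set up the resulting game in Section \ref{sec:model}.

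The first main result, Theorem \ref{stab} in Section \ref{sec:stab}, states that the Wardrop equilibrium is nevertheless globally stable. Under a demand that is eventually constant, it attracts every time-dependent equilibrium. The proof uses the factorization
\[
m=A(m)B(m),\qquad B\big(jc(j)\big)=j/c(j).
\]
When the elasticity is below one, both factors increase with $m$. This replaces monotonicity whenever one of the two solutions being compared is stationary.

The second main result, Theorem \ref{exist} in Section \ref{sec:ex}, is the existence of equilibria for bounded entry currents that are eventually of bounded variation. The difficulty is to exclude oscillations and concentrations of the density in a regularized game. In the spirit of compensated compactness \cite{T}, we show that the weak limits of $m$, $A(m)$, and $B(m)$ satisfy $m\le\bar A\bar B$, provided the agents do not come to rest. Minty's device \cite{M} then gives compactness. To show that agents keep moving, we find a conservation law for the logarithm of their effort. It holds for the whole population, although not for each class separately. Section \ref{sec:br} illustrates the results with the Braess paradox.

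Throughout, the network is initially empty, and there are no switching or exit costs. We do not prove that the time-dependent equilibrium is unique, and we do not know whether the theorems hold for steeper travel times.

\section{Wardrop equilibrium with several destinations}\label{sec:W}

The static model has the following data.
\begin{enumerate}
\item A finite connected network $\Gamma=(E,V)$ without loops. Each edge is a copy of $[0,1]$, and $\Gamma$ also denotes the resulting metric graph. An edge is either \emph{two-way} or \emph{one-way}; in the latter case, it is traveled from $0$ to $1$.
\item \emph{Classes} of agents $k=1,\dots,K$. Class $k$ has an entrance vertex $o_k$ and a set of exits $X_k\subset V\setminus\{o_k\}$, which can be reached from every point of $\Gamma$. A \emph{route} of class $k$ is a simple path from $o_k$ to $X_k$ that respects the one-way edges.
\item A \emph{travel time} $c_e(j)$ in each edge, where $j\ge0$ is the total current of all classes in both directions.
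\end{enumerate}

\begin{assumption}\label{A}
Each $c_e\in C^1([0,\infty))$ is strictly increasing and satisfies
\[
c_e(0)>0,\qquad jc_e'(j)<c_e(j)\ \text{ for all } j\ge0,\qquad \inf_{j>0}c_e(j)/j>0 .
\]
\end{assumption}

\begin{example}
Affine functions with positive coefficients satisfy Assumption \ref{A}. So does the Bureau of Public Roads function $c(j)=c(0)\big(1+0.15(j/\kappa)^4\big)$, where $\kappa$ is the capacity, if it is continued by its tangent line for $j\ge1.2\kappa$.
\end{example}

\begin{definition}
Let $\iota^*_k\ge0$ be constant entry currents. Distribute each $\iota^*_k$ among the routes of class $k$, and let $j^*_e$ be the total current in $e$. This distribution is a \emph{Wardrop equilibrium} if each route that carries current of class $k$ minimizes the sum of the times $c^*_e=c_e(j^*_e)$ among the routes of that class. We denote the minimal time by $u^*_k$, and we set $m^*_e=j^*_ec^*_e$.
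\end{definition}

Wardrop equilibria are the minimizers of $\sum_e\int_0^{j_e}c_e$; see \cite{BMW}. Hence, they exist, and $j^*$, $c^*$, $m^*$, and $u^*$ are unique. We regard quantities indexed by edges as functions on $\Gamma$ and often omit the index $e$.

\section{Calibration in a single edge}\label{sec:cal}

\subsection{The calibrated Hamiltonian}

Let $c\in C^1([0,\infty))$ be positive and nondecreasing. Then, $j\mapsto jc(j)$ is a $C^1$ diffeomorphism of $[0,\infty)$. We define
\begin{equation}\label{AB}
A(m)=c(j)^2,\qquad B(m)=\frac{j}{c(j)},\qquad\text{for } m=jc(j),
\end{equation}
so that $A(m)B(m)=m$. The Hamiltonian associated with \eqref{L} is
\begin{equation}\label{Ham}
H(p,m)=\frac{p^2}{2A(m)}-\frac12 .
\end{equation}

\begin{proposition}\label{cal}
Consider a stationary solution in an edge; that is, $H(\partial_xu_k,m)=0$, the currents $j_k=-m_kD_pH(\partial_xu_k,m)$ are constant, and $m=\sum_km_k$. Let $j=\sum_k|j_k|$. Then, $m=jc(j)$, and both the cost and the time of crossing the edge equal $c(j)$.
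\end{proposition}
\begin{proof}
We have $|\partial_xu_k|=\sqrt{A(m)}$. Hence, all classes move with speed $1/\sqrt{A(m)}$, and $L=1$ at this speed. Therefore, $j=m/\sqrt{A(m)}$. By \eqref{AB}, this gives $m=jc(j)$ and $\sqrt{A(m)}=c(j)$.
\end{proof}

Under Assumption \ref{A}, the functions $A$ and $B$ are strictly increasing, $A$ maps $[0,\infty)$ onto $[A(0),\infty)$, and
\begin{equation}\label{props}
B'>0,\qquad B\le C,\qquad 0<A(0)\le A(m)\le C(1+m),\qquad mA'(m)\le A(m).
\end{equation}
The last two upper bounds hold because $m/A(m)$ increases. Here and below, $C$ denotes a constant that may change from line to line.

\subsection{Monotonicity}

\begin{proposition}\label{one}
For every positive, nondecreasing $c\in C^1([0,\infty))$, the Hamiltonian \eqref{Ham} satisfies Lions' condition \cite{Li}: for $m>0$,
\[
\begin{bmatrix}-\frac2mD_mH&D^2_{pm}H\\ D^2_{pm}H&2D^2_{pp}H\end{bmatrix}\ge0 .
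\]
\end{proposition}
\begin{proof}
The diagonal entries are nonnegative, and the determinant is $p^2A'(2A-mA')/(mA^4)$. We have $2A-mA'\ge0$ because $m/\sqrt{A(m)}=j$ increases with $m$.
\end{proof}

Now, consider two classes with arbitrary Hamiltonians $H^k(x,p,m)$, which are $C^1$ in $(p,m)$ and convex in $p$, and where $m=m_1+m_2$. The system is \emph{monotone} if, for every $x$ and any two states $(p_k,m_k)_{k}$ and $(\tilde p_k,\tilde m_k)_k$ with positive total densities,
\begin{equation}\label{mon}
\sum_{k=1}^2\Big[(\tilde m_k-m_k)(H^k-\tilde H^k)+(m_kD_pH^k-\tilde m_kD_p\tilde H^k)(p_k-\tilde p_k)\Big]\ge0 ,
\end{equation}
where $H^k=H^k(x,p_k,m)$ and $\tilde H^k=H^k(x,\tilde p_k,\tilde m)$. This is the inequality used in the Lasry--Lions uniqueness argument.

\begin{proposition}\label{two}
If \eqref{mon} holds, the crossing time of a stationary solution that contains only class $1$ is nonincreasing in its current $j>0$. In particular, no such system reproduces a strictly increasing travel time.
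\end{proposition}
\begin{proof}
Fix $x$. Take $\tilde p_k=p_k$, $(m_1,m_2)=(m,0)$, and $(\tilde m_1,\tilde m_2)=(0,\tilde m)$. The left-hand side of \eqref{mon} vanishes at $\tilde m=m$, so its derivative in $\tilde m$ vanishes there. This gives $D_mH^1(p_1,m)=D_mH^2(p_2,m)$ for all $p_1,p_2$. Hence, $H^1=h(p)-g(m)$. By \eqref{mon} with $m_2=\tilde m_2=0$ and $\tilde p_1=p_1$, the function $g$ is nondecreasing.

Consider two stationary solutions with speeds $v=-h'(p)>0$ and $\tilde v=-h'(\tilde p)>0$ at $x$. If $v>\tilde v$, then $p<\tilde p$ and $g(m)=h(p)>h(\tilde p)=g(\tilde m)$. Thus, $m>\tilde m$, and $mv>\tilde m\tilde v$. Therefore, the solution with the larger current is at least as fast at every point.
\end{proof}

\begin{remark}
For separable Hamiltonians, \cite{ABGR} states the opposite dependence of $v$ on $j$. The difference is a sign in the substitution $D_mH=-g'$. For example, $H=p^2/2-m$ gives $v=(2j)^{1/3}$.
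\end{remark}

\section{Time-dependent mean-field game on a network}\label{sec:model}

From now on, Assumption \ref{A} holds. Class $k$ enters with a measurable current $\iota_k:[0,\infty)\to[0,\bar\iota]$. In each edge, the game corresponds to the system
\begin{equation}\label{sys}
\begin{cases}
-\partial_tu_k+\dfrac{|\partial_xu_k|^2}{2A(m)}=\dfrac12,\\[2mm]
\partial_tm_k-\partial_x\Big(\dfrac{m_k\,\partial_xu_k}{A(m)}\Big)=0,
\end{cases}
\qquad m=m_1+\dots+m_K .
\end{equation}
We define equilibria through trajectories, which accounts for the conditions at the vertices.

\subsection{The variables and the costs}

\begin{itemize}
\item \textbf{Trajectories.} A trajectory of class $k$ is an $H^1$ curve $\gamma:[t_\gamma,T_\gamma]\to\Gamma$ from $o_k$ to $X_k$, with $t_\gamma\ge0$ and with $\dot\gamma\ge0$ in one-way edges. The velocity $\dot\gamma$ is taken in the coordinate of the edge, and it is zero a.e.\ at vertices. We extend $\gamma$ by constants. Trajectories converge if their entry and exit times converge and the curves converge uniformly.

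\item \textbf{Plans.} A plan of class $k$ is a Borel measure $Q$ on these trajectories that is finite on each set $\{t_\gamma\le T\}$. We write
\[
\langle F\rangle_Q=\int\!\!\int_{t_\gamma}^{T_\gamma}F(\gamma,t)\,dt\,dQ(\gamma),
\]
where functions of $(x,t)$ are evaluated at $(\gamma(t),t)$.

\item \textbf{Densities and currents.} The density $m$, the signed current $j$, and the total current $f$ of $Q$ are the measures on $\Gamma\times[0,\infty)$ given by
\[
\int\phi\,dm=\langle\phi\rangle_Q,\qquad\int\phi\,dj=\langle\phi\dot\gamma\rangle_Q,\qquad\int\phi\,df=\langle\phi|\dot\gamma|\rangle_Q .
\]
We identify absolutely continuous measures with functions. The plan is \emph{admissible} if $f\in L^2(\Gamma\times(0,T))$ for all $T$.

\item \textbf{Costs.} Given a Borel coefficient $a(x,t)\ge0$, the cost of a trajectory is
\begin{equation}\label{J}
J(\gamma)=\frac12\int_{t_\gamma}^{T_\gamma}\big(1+a(\gamma(t),t)\dot\gamma(t)^2\big)\,dt .
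\end{equation}
\end{itemize}

\subsection{The equilibrium conditions}

\begin{definition}\label{eq}
An \emph{equilibrium} consists of admissible plans $Q_k$ and Borel functions $u_k:[0,\infty)\to[0,\infty)$ with the following properties.
\begin{enumerate}[(E1)]
\item Under $Q_k$, the entry time $t_\gamma$ has law $\iota_k(t)\,dt$.
\item The density $m$ of $Q=\sum_kQ_k$ is absolutely continuous, and $J$ is defined with $a=A(m)$.
\item $J(\gamma)=u_k(t_\gamma)$ for $Q_k$-a.e.\ $\gamma$.
\item $J(\gamma)\ge u_k(t_\gamma)$ for $Q'$-a.e.\ $\gamma$, for every admissible plan $Q'$ of class $k$.
\end{enumerate}
\end{definition}

\begin{remark}
Because $m$ is defined only a.e., the cost of one given curve is ambiguous. This is a familiar issue for local couplings; see \cite{AF,CJS}. Conditions (E3) and (E4) do not depend on the representative of $m$. Moreover, (E4) covers individual deviations. Take a trajectory with finitely many reversals, and let it first wait at the entrance for a uniformly distributed time. The resulting plan has a bounded total current. Hence, the trajectory is not profitable for almost any waiting time. For continuous $m$, this is the usual Nash condition.
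\end{remark}

\subsection{Bounds on the travel times}

Let $M(t)=Q(\{t_\gamma\le t<T_\gamma\})$ be the mass in the network. By \eqref{props}, every equilibrium satisfies
\begin{equation}\label{aM}
\int_\Gamma a(x,t)\,dx\le C_0(1+M(t))\qquad\text{for a.e. }t .
\end{equation}

\begin{lemma}\label{bdd}
Suppose that plans $Q_k$ with entry laws at most $\bar\iota\,dt$ satisfy (E3) and (E4) for a coefficient $a$ that obeys \eqref{aM}. Then, $u_k$, $M$, and the durations $T_\gamma-t_\gamma$ of $Q$-a.e.\ trajectory are bounded by a constant that depends only on $C_0$, $|E|$, $K$, and $\bar\iota$.
\end{lemma}
\begin{proof}
Fix $t$ and let $\Theta=\sqrt{1+M(t)}$. Consider an agent who enters at $t$, waits for a time uniformly distributed in $(0,\Theta)$, and follows a route of length $\ell\le|E|$ with speed $\ell/\Theta$. This plan is admissible. Because $M\le M(t)+2K\bar\iota\Theta$ on $[t,t+2\Theta]$, condition (E4) gives
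\[
u_k(t)\le\Theta+\frac{\ell}{2\Theta^2}\int_t^{t+2\Theta}\!\!\int_\Gamma a\le C\sqrt{1+M(t)} .
\]
Let $\bar M=\sup_{[0,T]}M$, which is finite. A duration is at most twice the cost. Thus, the agents present at a time $t\le T$ entered after $t-2C\sqrt{1+\bar M}$. Hence, $\bar M\le2CK\bar\iota\sqrt{1+\bar M}$, which bounds $\bar M$ independently of $T$.
\end{proof}

\section{Convergence to the Wardrop equilibrium}\label{sec:stab}

Fix $\iota^*\in[0,\bar\iota]^K$ and a corresponding Wardrop equilibrium. Let $A^*=A(m^*)=(c^*)^2$ and $B^*=B(m^*)$. We measure the distance to this equilibrium by
\[
\mathcal D=\big(A(m)-A^*\big)\big(B(m)-B^*\big),
\]
which is positive unless $m=m^*$.

\begin{theorem}[Global stability]\label{stab}
Suppose that Assumption \ref{A} holds and that $0\le\iota_k\le\bar\iota$. There is a constant $C$ such that every equilibrium satisfies
\begin{equation}\label{turn}
\int_{T_1}^{T_2}\!\!\int_\Gamma\mathcal D\le C+C\sum_k\int_{T_1}^{T_2}|\iota_k-\iota_k^*|\,dt\qquad\text{for all }0\le T_1<T_2 .
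\end{equation}
Suppose, in addition, that $\iota_k(t)=\iota^*_k$ for $t\ge T_0$ and all $k$. Then, for $T\ge T_0+1$ and with $C$ depending also on $T_0$,
\begin{equation}\label{rate}
\int_T^{T+1}\!\!\int_\Gamma|A(m)-A^*|+\sum_k\int_{\{T\le t_\gamma\le T+1\}}\Big(|J(\gamma)-u_k^*|+|T_\gamma-t_\gamma-u^*_k|\Big)dQ_k\le\frac{C}{\sqrt T}.
\end{equation}
In this case, the density and the total current of $Q$ satisfy $\int_T^{T+1}\!\int_\Gamma\big(|m-m^*|+|f-j^*|\big)\to0$ as $T\to\infty$.
\end{theorem}

\begin{proof}
Along a trajectory, let $s=\sqrt a\,|\dot\gamma|$. Then,
\[
\tfrac12(1+s^2)=c^*|\dot\gamma|+\tfrac12\big(s-c^*/\sqrt a\big)^2+\tfrac12\big(1-A^*/a\big).
\]
Hence, for $Q_k$-a.e.\ $\gamma$,
\begin{equation}\label{dec}
J(\gamma)-u_k^*=r(\gamma)+\frac12\int_{t_\gamma}^{T_\gamma}\frac{a-A^*}{a}\,dt ,
\end{equation}
where
\[
r(\gamma)=\Big(\int c^*|\dot\gamma|\,dt-u^*_k\Big)+\frac12\int\big(s-c^*/\sqrt a\big)^2dt .
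\]
Both terms in $r$ are nonnegative.

Let $Q^*_k$ be the plan in which agents enter at the rate $\iota_k^*$, split among the routes as in the Wardrop equilibrium, and move with speed $1/c^*$. This plan is admissible, and its trajectories satisfy
\begin{equation}\label{dec2}
J(\gamma)-u^*_k=\frac12\int_{t_\gamma}^{T_\gamma}\frac{a-A^*}{A^*}\,dt .
\end{equation}
By Lemma \ref{bdd}, there is $\Lambda\ge1$ that bounds all durations under $Q$ and $Q^*=\sum_kQ_k^*$.

Restrict $Q$ and $Q^*$ to $\{T_1\le t_\gamma\le T_2\}$, and let $m'\le m$ and $m''\le m^*$ be the densities of the restrictions. We integrate \eqref{dec} using (E3), integrate \eqref{dec2} using (E4), and subtract. This gives
\[
\int_{\{T_1\le t_\gamma\le T_2\}}r\,dQ+\frac12\iint(a-A^*)\Big(\frac{m'}{a}-\frac{m''}{A^*}\Big)\le\sum_k\int_{T_1}^{T_2}(\iota_k-\iota^*_k)(u_k-u^*_k)\,dt .
\]
The integrand of the double integral vanishes outside $[T_1,T_2+\Lambda]$. It equals $\mathcal D$ for $t\in[T_1+\Lambda,T_2]$, where $m'=m$ and $m''=m^*$. Because $B$ is bounded, both this integrand and $\mathcal D$ are at most $C|a-A^*|$ in absolute value. Thus, with $\delta(T)=\int_T^{T+\Lambda}\!\int_\Gamma|a-A^*|$,
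\begin{equation}\label{main}
\int_{\{T_1\le t_\gamma\le T_2\}}r\,dQ+\int_{T_1}^{T_2}\!\!\int_\Gamma\mathcal D\le C\Big(\delta(T_1)+\delta(T_2)+\sum_k\int_{T_1}^{T_2}|\iota_k-\iota_k^*|\Big).
\end{equation}
By \eqref{aM} and Lemma \ref{bdd}, $\delta$ is bounded. This proves \eqref{turn}.

Now, let $\iota=\iota^*$ on $[T_0,\infty)$. By \eqref{main},
\[
R(T)=\int_{\{t_\gamma\ge T\}}r\,dQ+\int_T^\infty\!\!\int_\Gamma\mathcal D
\]
is bounded for $T\ge T_0$. Because $A$ is $C^1$ and $B'>0$, we have $|A(m)-A^*|\le C(1+A(m))|B(m)-B^*|$. That is,
\begin{equation}\label{coer}
(a-A^*)^2\le C(1+a)\mathcal D .
\end{equation}
By the Cauchy--Schwarz inequality, $\delta(T)^2\le C\big(R(T)-R(T+\Lambda)\big)$, which tends to zero. Letting $T_2\to\infty$ in \eqref{main}, we get
\[
R(T)^2\le C\big(R(T)-R(T+\Lambda)\big).
\]
Hence, $1/R(T+\Lambda)-1/R(T)\ge1/C$ as long as $R$ is positive. Therefore, $R(T)\le C/T$ and $\delta(T)\le C/\sqrt T$.

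Together with \eqref{dec} and the bound $m/a\le C$, this estimates the first two terms in \eqref{rate}. For the durations, let $Q^T$ be the restriction of $Q$ to $\{t_\gamma\ge T\}$. By \eqref{coer},
\begin{equation}\label{s1}
\langle(s-1)^2\rangle_{Q^T}\le4\int r\,dQ^T+2\int_T^\infty\!\!\int_\Gamma B(m)(\sqrt a-c^*)^2\le CR(T).
\end{equation}
Since $J(\gamma)-(T_\gamma-t_\gamma)=\frac12\int(s^2-1)\,dt$, the Cauchy--Schwarz inequality completes the proof of \eqref{rate}.

Finally, $m-m^*=(a-A^*)B(m)+A^*(B(m)-B^*)$, and $B(m)$ is a bounded continuous function of $a$. Thus, $m\to m^*$ in the stated sense. By \eqref{s1}, $f-m/\sqrt a\to0$ in the same sense. The function $m\mapsto m/\sqrt{A(m)}$ is Lipschitz and takes the value $j^*$ at $m^*$. Hence, $f\to j^*$.
\end{proof}

\section{Existence of equilibria}\label{sec:ex}

\begin{theorem}[Existence]\label{exist}
Suppose that Assumption \ref{A} holds. Let each $\iota_k$ be bounded and have bounded variation on $[T_0,\infty)$ for some $T_0$. Then, there exists an equilibrium.
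\end{theorem}

In particular, the theorem covers bounded entry currents that vanish, or are constant, after some time. The proof occupies the rest of this section.

\subsection{A regularized game}

Fix $n\ge3$ and replace $\iota_k$ by $\iota_k1_{[0,n]}$. In each edge $e$, let $\psi_{e,i}(x)=(1-|nx-i|)_+$ for $1\le i\le n-1$. The function $\psi_0=1-\sum\psi_{e,i}$ is supported within distance $1/n$ of the vertices. Given plans with sum $Q$, we set
\begin{equation}\label{reg}
\mu_{e,i}(t)=n\int\psi_{e,i}(\gamma(t))\,dQ,\qquad\log a(x,t)=\sum_{e,i}\psi_{e,i}(x)\log A_e(\mu_{e,i}(t)).
\end{equation}
Agents who have not entered or who have left do not contribute to $\mu_{e,i}$. The coefficient $a$ is continuous, and $a_-\le a\le a_+$, where $a_->0$ does not depend on $n$ and $a_+$ does. By the inequality between the geometric and arithmetic means,
\begin{equation}\label{jensen}
a\le\psi_0+\sum\psi_{e,i}A_e(\mu_{e,i}),\qquad\frac1a\le\psi_0+\sum\frac{\psi_{e,i}}{A_e(\mu_{e,i})} .
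\end{equation}
We define
\[
U_k(x,t)=\min\Big\{\frac T2+\frac12\int_t^Ta\dot\gamma^2\Big\},\qquad u_k(t)=U_k(o_k,t)-\frac t2 ,
\]
where the minimum is over $T\ge t$ and $H^1$ curves from $x$ at time $t$ to $X_k$ at time $T$ that respect the one-way edges. It is attained, by the direct method. We call $w=a\dot\gamma^2$ the \emph{effort} of an agent.

Let $\mathcal H$ be the set of functions on $\Gamma$ that are $H^1$ in each open edge and whose limit at each end of an edge equals the value at that vertex. We allow one exception: at the initial end of a one-way edge, the limit may be larger than the value at the vertex.

\begin{lemma}\label{opt}
Suppose that the functions $\mu_{e,i}$ are Lipschitz. Then, the following hold.
\begin{enumerate}
\item An optimal trajectory moves monotonically along a simple path, and $\frac{d}{dt}U_k(\gamma(t),t)=-w/2$.
\item $U_k$ is nondecreasing and Lipschitz in $t$, it is Lipschitz in each open edge, $U_k(\cdot,t)\in\mathcal H$, and $U_k=t/2$ on $X_k$. Moreover,
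\begin{equation}\label{sub}
\partial_tU_k+v\,\partial_xU_k+\tfrac12av^2\ge0\qquad\text{a.e., for all }v\in\mathbb R .
\end{equation}
\item Along an optimal trajectory of class $k$, the effort has a continuous representative, given by
\begin{equation}\label{dbr}
\log w(t)=\int_t^{T_\gamma}(\partial_t\log a)(\gamma(\tau),\tau)\,d\tau .
\end{equation}
If $u_k$ is differentiable at $t_\gamma>0$, then $w(t_\gamma)-1\le2u_k'(t_\gamma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\gamma(t_1)=\gamma(t_2)$, it is strictly cheaper to wait than to move during $[t_1,t_2]$. This observation and dynamic programming give the first statement.

Waiting shows that $U_k$ is nondecreasing in $t$. Shifting an optimal curve in time shows that it is Lipschitz in $t$. If one may move from $x$ to $y$ within a closed edge, doing so with unit speed gives $U_k(x,t)\le U_k(y,t)+C|x-y|$, with $C$ depending on $a$. If $0<x<y\le1$ in a one-way edge, then $U_k(y,t)\le U_k(x,t)$, because an agent at $y$ can wait for the optimal curve from $x$. This proves the regularity. At points of differentiability, dynamic programming gives \eqref{sub} for the allowed velocities. For $v<0$ in a one-way edge, all its terms are nonnegative.

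For the third statement, we use the inner variations of Du Bois-Reymond, which do not change the path. For $\zeta\in C^1$, define $\gamma_\sigma(\tau+\sigma\zeta(\tau))=\gamma(\tau)$. Then,
\[
J(\gamma_\sigma)=\frac12\int_{t_\gamma}^{T_\gamma}\Big(1+\sigma\zeta'+\frac{a(\gamma(\tau),\tau+\sigma\zeta)\,\dot\gamma^2}{1+\sigma\zeta'}\Big)d\tau .
\]
The $\mu_{e,i}$ are Lipschitz, and thus differentiable at a.e.\ $\tau$. By dominated convergence,
\[
\frac{d}{d\sigma}J(\gamma_\sigma)\Big|_{\sigma=0}=\frac12\int_{t_\gamma}^{T_\gamma}\big(\zeta'(1-w)+\zeta w\,\partial_t\log a\big)d\tau .
\]
This vanishes whenever $\zeta(t_\gamma)=0$. Hence, $w'=-w\,\partial_t\log a$ and $w(T_\gamma)=1$, which is \eqref{dbr}. For $\zeta(t_\gamma)=-1$, the derivative equals $\frac12(1-w(t_\gamma))$. The inequality $u_k(t_\gamma-\sigma)\le J(\gamma_\sigma)$ then gives the last claim.
\end{proof}

The next step is the standard fixed-point argument for regularizing couplings; compare \cite{MS,AMMT}.

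\begin{proposition}\label{fix}
There are plans $Q_k$, with entry laws $\iota_k1_{[0,n]}\,dt$, that are concentrated on optimal trajectories for the coefficient \eqref{reg}. The corresponding $\mu_{e,i}$ are Lipschitz and have compact support.
\end{proposition}
\begin{proof}
Consider the trajectories with $t_\gamma\le n$, duration at most $(1+a_+)|E|$, length at most $|E|$, and speed at most $S$. They form a compact set. Let $\mathcal K$ be the set of $K$-tuples of plans on this set with the given entry laws. It is convex and narrowly compact, and it is nonempty for $S\ge1$.

For an element of $\mathcal K$, the $\mu_{e,i}$ are Lipschitz with compact support. Because the lengths are bounded, their total variations are bounded independently of $S$. Hence, by \eqref{dbr}, the speeds of optimal trajectories are bounded independently of $S$. We take $S$ larger than this bound. Optimal trajectories also satisfy the bounds on the length and on the duration, by Lemma \ref{opt} and by comparison with motion at unit speed.

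The best responses are the $Q'\in\mathcal K$ with $\int(J(\gamma)-u_k(t_\gamma))\,dQ'_k=0$ for all $k$. They form a convex set, which is nonempty by measurable selection. Convergence in $\mathcal K$ implies uniform convergence of $a$, and hence of $J$ and $u_k$. Since $J$ is lower semicontinuous, the best-response map has a closed graph. A map with nonempty convex values and a closed graph, from a nonempty compact convex subset of a locally convex space into itself, has a fixed point \cite{G}.
\end{proof}

\subsection{Uniform estim}\label{sec:est}

We denote the objects given by Proposition \ref{fix} with a superscript $n$. Besides $m^n_k$, $j^n_k$, and $f^n_k$, we use the measures $\omega^n_k$ and $b^n_k$ defined by
\[
\int\phi\,d\omega^n_k=\langle\phi w\rangle_{Q^n_k},\qquad\int\phi\,db^n_k=\langle\phi/a^n\rangle_{Q^n_k}.
\]
We omit the index $k$ for sums over the classes. In what follows, $C$ and $C_T$ do not depend on $n$.

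By \eqref{jensen} and \eqref{props}, $a^n$ satisfies \eqref{aM}. Thus, Lemma \ref{bdd} bounds the costs, the durations, and the mass. The plan used in its proof can start from any point, so $0\le U^n_k-t/2\le C$. By Lemma \ref{opt}, each trajectory crosses an interval $I$ at most once. Therefore,
\begin{equation}\label{basic}
\omega^n(\Gamma\times[0,T])\le C_T,\qquad f^n(I\times[0,T])\le C_T|I| .
\end{equation}

The next estimate shows that agents do not come to rest. It is the reason for the geometric mean in \eqref{reg}.

\begin{proposition}\label{log}
For every $T$, we have $\langle1_{\{t\le T\}}|\log w|\rangle_{Q^n}\le C_T$.
\end{proposition}
\begin{proof}
Fix $t$. We apply \eqref{dbr} at time $t$ to the agents who are in the network, and at time $t_\gamma$ to those who enter later. Adding over all classes and using \eqref{reg}, we obtain the conservation law
\begin{align}\label{cons}
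\int_{\{t_\gamma\le t<T_\gamma\}}\log w(t)\,dQ^n+\int_{\{t_\gamma>t\}}\log w(t_\gamma)\,dQ^n
&=\frac1n\sum_{e,i}\int_t^\infty\mu_{e,i}\,\big(\log A_e(\mu_{e,i})\big)'\,d\tau\notag\\
&=-\frac1n\sum_{e,i}G_e(\mu_{e,i}(t)),
\end{align}
where $G(\mu)=\int_0^\mu yA'(y)/A(y)\,dy$. By \eqref{props}, $G(\mu)\le\mu$. Hence, the right-hand side is at least $-M(t)$.

Since $\log w\le w-1$, Lemma \ref{opt} bounds the second term on the left from above by $2\sum_k\int\iota_k(u^n_k)'$, where the integral is over $[t,\infty)\cap[0,n]$. On $[0,T_0]$, we use $\iota_k(u^n_k)'\le\bar\iota\big((u^n_k)'+\frac12\big)$, whose right-hand side is nonnegative. On $[T_0,\infty)$, we integrate by parts. Because $u^n_k$ is bounded and $\iota_k$ has bounded variation there, the second term is at most $C$.

Consequently, the first term in \eqref{cons} is at least $-C$. We integrate in $t$ and use $(\log w)_+\le w$ and \eqref{basic}.
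\end{proof}

\begin{proposition}\label{H1}
For every $T$ and $k$, we have $\int_0^T\!\int_\Gamma|\partial_xU^n_k|^2\le C_T$.
\end{proposition}
\begin{proof}
We work in one edge and omit the indices $e$, $k$, and $n$; here, $Q$ is the sum over all classes. Let $\bar U_i=n\int\psi_iU\,dx$. By \eqref{sub}, $|\partial_xU|^2\le2a\,\partial_tU$. Hence, \eqref{jensen} and \eqref{props} give
\begin{equation}\label{h1a}
\iint|\partial_xU|^2\le C_T+\frac Cn\sum_{i=1}^{n-1}\int_0^T\mu_i\bar U_i'\,dt .
\end{equation}
Let $I_i=(\frac{i-1}n,\frac in)$ and $q_i(t)=n\int_{\{\gamma(t)\in I_i\}}\dot\gamma(t)\,dQ$. Then, $\mu_i'/n=q_i-q_{i+1}$, and $\int_0^T|q_i|\le C_T$ by \eqref{basic}. Integrating by parts in $t$ and summing by parts in $i$, we get
\[
\frac1n\sum_{i=1}^{n-1}\int_0^T\mu_i\bar U_i'\,dt\le C_T+\sum_{i=2}^{n-1}\int_0^T|q_i|\,|\bar U_i-\bar U_{i-1}|\,dt .
\]
For $2\le i\le n-1$, the function $\psi_0$ vanishes on $I_i$. Thus, by \eqref{jensen},
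\[
\int_{\{\gamma(t)\in I_i\}}\frac1a\,dQ\le\frac{B(\mu_{i-1})+B(\mu_i)}n\le\frac Cn .
\]
The Cauchy--Schwarz inequality gives $q_i^2\le Cn\int_{\{\gamma(t)\in I_i\}}w\,dQ$. Hence, $\frac1n\sum_{i=2}^{n-1}\int_0^Tq_i^2\le C_T$. In addition, $n\sum_i|\bar U_i-\bar U_{i-1}|^2\le9\int|\partial_xU|^2dx$. Therefore, the right-hand side of \eqref{h1a} is at most $C_T+C_T\big(\iint|\partial_xU|^2\big)^{1/2}$, and the claim follows.
\end{proof}

\subsection{Passage to the limit}

We now let $n\to\infty$, taking subsequences without relabeling.

\paragraph{The plans.}
Trajectories with bounded entry time, duration, and $\int\dot\gamma^2$ form a compact set. Hence, $Q^n_k\to Q_k$ narrowly on each set $\{t_\gamma\le T\}$, and (E1) holds. The measures $m^n_k$ converge weakly to the density $m_k$ of $Q_k$. Let $\omega_k$, $b_k$, $j_k$, and $\bar f_k$ be the weak limits of $\omega^n_k$, $b^n_k$, $j^n_k$, and $f^n_k$.

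Let $\hat m^n$ equal $\mu_{e,i}(t)$ where $|nx-i|<\frac12$ in the edge $e$, and zero elsewhere. Let $\bar A$ be the weak limit of $A(\hat m^n)$ in the sense of measures, and let $\bar B$ be the weak-$*$ limit of $B(\hat m^n)$ in $L^\infty$. By \eqref{jensen},
\begin{equation}\label{bB}
\sum_kb_k\le\bar B\qquad\text{in the open edges.}
\end{equation}
For $\phi\ge0$ supported in an open edge and in $\{t\le T\}$, we have $\int\phi\,df^n\le C_T\big(\int\phi^2\,db^n\big)^{1/2}$. By \eqref{basic}, $\bar f_k$ does not charge the vertices. Hence, $\bar f_k\in L^2(\Gamma\times(0,T))$. The measure $|j_k|$ is at most $\bar f_k$, and so is the total current of $Q_k$, by lower semicontinuity. Thus, $Q_k$ is admissible.

\paragraph{The value functions.}
By Helly's theorem, the monotone functions $U^n_k(x,\cdot)$ converge in $L^2(0,T)$ for all $x$ in a countable dense set that contains $V$. By Proposition \ref{H1}, $U^n_k$ then converges to some $U_k$ in the norm
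\[
\|U\|_T=\Big(\int_0^T\sup_\Gamma|U(\cdot,t)|^2\,dt\Big)^{1/2},
\]
and $\partial_xU^n_k\rightharpoonup\partial_xU_k$ in $L^2$ in the open edges.

Fix a probability density $\eta\in C^\infty_c(0,1)$. For $\varepsilon=1,\frac12,\frac13,\dots$, set
\[
U^\varepsilon_k(x,t)=\int U_k(x,t+\varepsilon\sigma)\eta(\sigma)\,d\sigma .
\]
This function is smooth and nondecreasing in $t$, takes values in $\mathcal H$, and equals $t/2+O(\varepsilon)$ on $X_k$. We define
\[
u_k(t)=\lim_{\varepsilon\to0}U^\varepsilon_k(o_k,t)-\frac t2,\qquad\theta_k=\liminf_{\varepsilon\to0}\partial_tU_k^\varepsilon\ge0 ,
\]
with $\theta_k=0$ at the vertices. Then, $u^n_k\to u_k$ in $L^2(0,T)$.

Let $W$ be the piecewise affine interpolant of $U^\varepsilon_k$ in $x$ on a grid, with the same values and one-sided limits at the vertices. Then, $\partial_tW\ge0$. As the grid is refined, $W$ and $\partial_tW$ converge uniformly on bounded time intervals, and $\partial_xW\to\partial_xU_k^\varepsilon$ in $L^2$. Along any trajectory, $W(\gamma(t),t)$ is absolutely continuous, apart from finitely many upward jumps on entering one-way edges. Thus,
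\begin{equation}\label{chain}
d\,W(\gamma(t),t)\ge(\partial_tW+\dot\gamma\,\partial_xW)\,dt .
\end{equation}

\begin{proposition}\label{energy}
We have $m_k\ll\omega_k$ and
\begin{equation}\label{en}
\tfrac12\omega_k+\theta_km_k\le-j_k\,\partial_xU_k\qquad\text{as measures on }\Gamma\times[0,\infty).
\end{equation}
In particular, $\omega_k$ and $m_k$ are absolutely continuous.
\end{proposition}
\begin{proof}
For $0<\lambda<1$, we split $m^n_k$ according to whether $w\ge\lambda$. By Proposition \ref{log}, $m^n_k\le\omega^n_k/\lambda+r^n$, where $r^n$ has mass at most $C_T/|\log\lambda|$ on $\Gamma\times[0,T]$. Letting $n\to\infty$ and then $\lambda\to0$, we get $m_k\ll\omega_k$.

Let $\phi\ge0$ be continuous, $C^1$ on each closed edge, and zero for $t\ge T$. We integrate the derivative of $\phi\,(U^n_k-W)$ along the trajectories of $Q^n_k$. By Lemma \ref{opt} and \eqref{chain},
\[
\big\langle\phi\,(\tfrac12w+\partial_tW+\dot\gamma\,\partial_xW)\big\rangle_{Q^n_k}\le\big\langle(U^n_k-W)(\partial_t\phi+\dot\gamma\,\partial_x\phi)\big\rangle_{Q^n_k}-\int\big[\phi\,(U^n_k-W)\big]_{t_\gamma}^{T_\gamma}dQ^n_k .
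\]
The mass and the entry current are bounded. By \eqref{basic}, $t\mapsto\int|\dot\gamma(t)|\,dQ^n_k$ is bounded in $L^2(0,T)$. At the exits, $U_k^n-W=O(\varepsilon)$. Hence, the right-hand side is at most $C_\phi\big(\|U^n_k-W\|_T+\varepsilon\big)$.

On the left, we discard the nonnegative contribution of $\partial_tW$ at the vertices and let $n\to\infty$. The finitely many discontinuities of $\partial_xW$ do not matter, by \eqref{basic}. Next, we refine the grid and let $\varepsilon\to0$. We use Fatou's lemma for the term with $\partial_tU_k^\varepsilon$, and $j_k\in L^2$ for the term with $\partial_xU_k^\varepsilon$. This gives \eqref{en}, whose right-hand side is locally integrable.
\end{proof}

Now, we identify the limit of the coupling. This is the step that combines the different classes.

\begin{proposition}\label{comp}
Let $m=\sum_km_k$. Then, $\hat m^n\to m$ locally in measure, $\bar A=A(m)$, and
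\begin{equation}\label{sublim}
\theta_k+v\,\partial_xU_k+\tfrac12A(m)v^2\ge0\qquad\text{a.e., for all }v\in\mathbb R .
\end{equation}
\end{proposition}
\begin{proof}
By Proposition \ref{energy}, $m$ does not charge the vertices. Hence, $\hat m^n\rightharpoonup m$. By \eqref{props}, $A(0)\le\bar A\le C(1+m)$, so $\bar A$ is a locally integrable function. So is $b_k\le m_k/a_-$.

The upper bound for $a^n$ in \eqref{jensen} converges weakly to $\bar A$. We pass to the limit in \eqref{sub}, mollify in time, and let $\varepsilon\to0$. This yields \eqref{sublim} with $\bar A$ in place of $A(m)$. That is, with $p_k=\partial_xU_k$,
\[
\theta_k\ge\frac{p_k^2}{2\bar A}\qquad\text{a.e.}
\]
For every $p\in\mathbb R$, we have $w+2p\dot\gamma+p^2/a^n\ge0$. In the limit, $\omega_k+2pj_k+p^2b_k\ge0$ a.e., for all $p$. Combining these facts with \eqref{en}, we obtain
\begin{equation}\label{key}
\frac{\omega_k}2+\frac{m_kp_k^2}{2\bar A}\le\frac{\omega_k}2+\theta_km_k\le-j_kp_k\le\frac{\omega_k}2+\frac{b_kp_k^2}2\qquad\text{a.e.}
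\end{equation}
Because $m_k\ll\omega_k$, we have $\omega_k>0$ a.e.\ on $\{m_k>0\}$. By the middle inequality, $p_k\ne0$ there. Thus, we may cancel $p_k^2$ and get $m_k\le\bar Ab_k$. This inequality no longer involves the value function of the class. Summing over $k$ and using \eqref{bB}, we conclude that
\begin{equation}\label{cheb}
m\le\bar A\bar B\qquad\text{a.e.}
\end{equation}

The sequence $\hat m^n$ is bounded in $L^1$ on bounded time intervals. Hence, along a subsequence, it generates a Young measure $\nu_{x,t}$ made of probability measures \cite{B}. For continuous $F\ge0$, the integral $\int F\,d\nu$ is at most any weak limit of $F(\hat m^n)$, with equality if $F$ is bounded. We apply this to $F(z)=(A(z)-A(y))(B(z)-B(y))$, where $y\ge0$ is a constant. Since $A(z)B(z)=z$,
\[
\int\big(A(z)-A(y)\big)\big(B(z)-B(y)\big)\,d\nu(z)\le m-\bar A\bar B+\big(\bar A-A(y)\big)\big(\bar B-B(y)\big).
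\]
At a.e.\ point, this holds for all rational $y$ and thus, by Fatou's lemma, for all $y$. Choose $y$ with $A(y)=\bar A$. By \eqref{cheb}, the right-hand side is nonpositive. The integrand is positive for $z\ne y$. Therefore, $\nu=\delta_y$ and $m=\bar A\bar B$. Because $B$ is bounded, $\bar B=B(y)$, and so $m=y$. Finally, a Dirac Young measure implies convergence in measure.
\end{proof}

\subsection{Recovering the equilibrium}

\begin{proof}[Proof of Theorem \ref{exist}]
We have shown that the plans $Q_k$ are admissible and satisfy (E1), and that $m$ is absolutely continuous. Let $a=A(m)$. It remains to prove (E4) and (E3).

Let $Q'$ be an admissible plan of class $k$, restricted to an arbitrary Borel subset of $\{T_\gamma\le T\}$. We integrate \eqref{chain}, refine the grid, and let $\varepsilon\to0$. Using Fatou's lemma and the fact that the current of $Q'$ is in $L^2$, we get
\[
\int\Big(u_k(t_\gamma)-\frac{T_\gamma-t_\gamma}2\Big)dQ'\le\langle-\theta_k-\dot\gamma\,\partial_xU_k\rangle_{Q'}\le\tfrac12\langle a\dot\gamma^2\rangle_{Q'} .
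\]
In the last step, we used $\theta_k\ge0$ where $\dot\gamma=0$. Elsewhere, we used \eqref{sublim}, whose exceptional set is not charged by the total current of $Q'$. Because the subset is arbitrary, (E4) holds.

For (E3), we show that the cost is lower semicontinuous. Let $\rho\ge0$ be a continuous function on $\Gamma\times[0,T']$. By \eqref{jensen},
\[
\int\Big(\frac1{a^n}-\rho\Big)_+dm^n\le\int\psi_0\,dm^n+\iint\big(B(\hat m^n)-\rho\,\hat m^n\big)_++o(1).
\]
The first term on the right tends to zero. The integrand of the second is bounded and converges in measure. Thus,
\begin{equation}\label{rho}
\limsup_n\int\Big(\frac1{a^n}-\rho\Big)_+dm^n\le\int\Big(\frac1a-\rho\Big)_+dm .
\end{equation}

Restrict the plans to $\{t_\gamma\le T\}$, and take $T'$ larger than all their exit times. Let $\zeta(\gamma,t)\ge0$ be bounded and continuous. Then,
\[
a^n\dot\gamma^2\ge2\zeta|\dot\gamma|-\zeta^2\rho-\|\zeta\|_\infty^2\Big(\frac1{a^n}-\rho\Big)_+ .
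\]
The map $\gamma\mapsto\int\zeta|\dot\gamma|\,dt$ is lower semicontinuous on the compact set of trajectories under consideration. We let $n\to\infty$, use \eqref{rho}, and then let $\rho\to1/a$ in $L^1(m)$. This gives
\[
\liminf_n\,\langle a^n\dot\gamma^2\rangle_{Q^n_k}\ge\langle2\zeta|\dot\gamma|-\zeta^2/a\rangle_{Q_k} .
\]
Such functions $\zeta$ are dense among the nonnegative functions in $L^2(dt\,dQ_k)$. Hence, the supremum of the right-hand side is $\langle a\dot\gamma^2\rangle_{Q_k}$. Consequently,
\[
\int_{\{t_\gamma\le T\}}J\,dQ_k\le\lim_n\int_0^Tu^n_k\,\iota_k\,dt=\int_{\{t_\gamma\le T\}}u_k(t_\gamma)\,dQ_k .
\]
Since $Q_k$ is admissible, (E4) gives $J\ge u_k(t_\gamma)$ $Q_k$-a.e. Therefore, (E3) holds.
\end{proof}

\begin{remark}
The construction also gives a weak solution of \eqref{sys}. Because $m=\bar A\bar B$, we have $b_k=m_k/A(m)$, and all inequalities in \eqref{key} are equalities. Hence, $j_k=-m_k\partial_xU_k/A(m)$, and the transport equation holds in distributions in the open edges. The function $U_k-t/2$ is a distributional subsolution of the Hamilton--Jacobi equation. It satisfies that equation a.e.\ on $\{m_k>0\}$, with the pointwise time derivative.
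\end{remark}

\section{Example: Braess paradox}\label{sec:br}

We consider a variant of the example in \cite{ABGR}. Agents enter at $v_1$ with current $4000$ and exit at $v_4$. Let $\epsilon=10^{-3}$. The edges $(v_1,v_2)$ and $(v_3,v_4)$ have travel time $45+\epsilon j$. The edges $(v_1,v_3)$ and $(v_2,v_4)$ have travel time $\epsilon+j/100$. In the Wardrop equilibrium, the two routes carry equal currents, and $u^*=67.001$.

Now, add a two-way edge $(v_2,v_3)$ with travel time $\epsilon(1+j)$. All agents then take the route $v_1,v_3,v_2,v_4$, and $u^*=84.003$, whereas each of the old routes takes $85.001$.

Assumption \ref{A} holds in both networks. By Theorem \ref{exist}, both time-dependent games have equilibria. By Theorem \ref{stab}, in every one of them, the mean travel time of the agents who enter during $[T,T+1]$ tends to the respective value of $u^*$. Thus, the paradox persists for agents who anticipate the future and choose their own speed.

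\end{document}
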